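\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,amsmath,amsthm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\numcap}{\mathsf{cap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]

\title{Truthful Models of Huge Functions from Random Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Livni-Navon and Reingold (CCC 2023) showed how to learn, from random
samples of a binary function on an exponentially large domain, an efficient
generative model that is indistinguishable from the function and always
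produces exactly the same number of ones. We give a short, self-contained
proof of their theorem. We cut the domain into small random blocks and give
every block the same mass. Prefix sums can then be computed locally, and a
one-line formula rounds the learned predictor with no error in its marginals.
This replaces both the tree of estimated budgets and the zero-sum game of the
original proof. The resulting model has a short seed, and needs neither a
random oracle nor a one-way function.
\end{abstract}

\section{Introduction}

An object of exponential size cannot be written down, but an algorithm with a
short seed may still answer queries about it. Goldreich, Goldwasser and
Nussboim~\cite{GGN} asked when such an algorithm can imitate a random object
\emph{truthfully}, so that every object it generates has a prescribed global
property, even one that no efficient observer could check. Hu, Livni-Navon and
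Reingold~\cite{HLR} brought this question into learning theory. In their
setting the object to be imitated is fixed, unknown, and seen only through
samples. This paper concerns the first of their main theorems
\cite[Theorem~1.1, formally Theorem~3.4]{HLR}, in which the object is a binary
function and the global property is its number of ones.

\subsection{Overall Goal: An Exact Count from Local Computation}

Let $f^*:\{0,1\}^n\to\{0,1\}$ have $k$ ones. Boosting yields a predictor
$p:\{0,1\}^n\to[0,1]$ that a given class of tests cannot tell from $f^*$. The
difficulty is to pass from $p$ to a random binary function that has
\emph{exactly} $k$ ones, when each of its values must be computed after reading
only polynomially many of the $2^n$ values of $p$.

The solution in~\cite{HLR} hands the budget $k$ down a binary tree. It splits
the budget at each node according to a sampled estimate, repairs infeasible
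splits, and bounds the accumulated error by induction on the depth. At the
leaves it groups the points by their predicted value, and rounds them
approximately by solving a zero-sum game with multiplicative weights. This
occupies statements 3.5--3.14 of that paper, in addition to an imported
boosting lemma. It is the only earlier proof that we know of. Our goal is a
proof in which no budget has to be estimated.

\subsection{Our Results}

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Suppose that a class of single-sample distinguishers has an efficient auditor.
Given samples of a function $f^*:\{0,1\}^n\to\{0,1\}$ with $k$ ones, one can
efficiently learn a model that fools these distinguishers and generates only
functions with $k$ ones. The model has an efficient implementation whose seed
is a single number.
\end{theorem}

The proof rests on three observations.
\begin{enumerate}
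\item If the prefix sums of a predictor are known, then systematic sampling
rounds it to a binary function, keeping its total and all its marginals.
\item If the domain is cut into small blocks and the predictor has mean exactly
$k/2^n$ on each of them, then any prefix sum can be computed by reading one
block.
\item If the blocks are random, then $f^*$ itself has mean close to $k/2^n$ on
a typical block. We can therefore impose these block means during boosting and
still make progress.
\end{enumerate}

We prove the boosting step as well, and use no outside results beyond the
inequalities of Markov, Cauchy--Schwarz and Hoeffding.
Table~\ref{table:compare} compares the two proofs. Since our rounding is exact,
an auditor with threshold $\varepsilon$ gives error $\varepsilon$. (The proof
in~\cite{HLR} boosts to accuracy $\varepsilon/4$ to leave room for rounding, so
read literally it uses an auditor with that smaller threshold.)

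\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Proof in \cite{HLR} & This proof\\
\midrule
Mass of a block & estimated along a binary tree & the same for all blocks\\
Rounding & multiplicative weights, approximate & one formula, exact\\
Short seed & assuming one-way functions & unconditional\\
\bottomrule
\end{tabular}
\caption{The two proofs}
\label{table:compare}
\end{table}

\subsection{Related Work}

The theorem, the definitions, and the plan of learning a predictor and rounding
it on small pieces of the domain are due to~\cite{HLR}. That paper also raises
or lowers the predictor on a piece to meet its budget. Boosting with a
squared-error potential is the standard route to regularity lemmas and
multiaccurate predictors~\cite{TTV,HKRR,KGZ}.

Our rounding formula is the systematic sampling of Madow~\cite{Madow}. Survey
statisticians have also applied it to a randomly ordered population~\cite{HR},
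and have split a population into random groups with equal quotas~\cite{RHC}.
The correction term in our boosting update is an instance of an idea of
Cutkosky and Orabona~\cite[Section~4]{CO} from online learning: play a nearest
feasible point, and add to the gradient a subgradient of the distance to the
feasible set. Our contribution is to combine these ideas, using random blocks
to make both the constraint and the rounding local.

\section{Preliminaries}

We recall the definitions of~\cite{HLR} in the case that the theorem needs.
Throughout, $X=\{0,1\}^n$ and $N=2^n$. For real functions on $X$ we write
$\ip{a}{b}=\E_x[a(x)b(x)]$ with $x$ uniform, and $\|a\|^2=\ip{a}{a}$. The point
of $[0,1]$ nearest to a real number $v$ is denoted by $\numcap(v)$.

\paragraph{Functions.}
\emph{Sample access} to $f:X\to\{0,1\}$ provides independent pairs $(x,f(x))$
with $x$ uniform. We identify $f$ with the object that provides this access. A
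\emph{model} $M$ is a distribution over such functions. A \emph{predictor} is a
function from $X$ to $[0,1]$.

\paragraph{Indistinguishability.}
As in~\cite[Sections 3.1 and 3.2]{HLR}, a \emph{distinguisher} $D$ is a
randomized algorithm that sees one sample and accepts or rejects. A model $M$
is \emph{$\varepsilon$-indistinguishable} from $f^*$ w.r.t.\ a class $\cD$ if,
for every $D\in\cD$, the probabilities of accepting a sample of $f^*$ and a
sample of a random $f\sim M$ differ by at most $\varepsilon$. Put
\[
g_D(x)=\Pr[D(x,1)\text{ accepts}]-\Pr[D(x,0)\text{ accepts}],
\qquad \cG=\{g_D:D\in\cD\}.
\]
For a bit $y$, the pair $(x,y)$ is accepted with probability
$\Pr[D(x,0)\text{ accepts}]+y\,g_D(x)$. Hence the two acceptance probabilities
differ by exactly
\begin{equation}\label{eq:advantage}
\bigl|\ip{f^*-\E_{f\sim M}[f]}{g_D}\bigr|.
\end{equation}

\paragraph{Truthfulness.}
A model is \emph{truthful} w.r.t.\ a class $\cB$ of functions if it is
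supported on $\cB$.

\paragraph{Implementations.}
An \emph{ordinary implementation} of $M$ is a randomized algorithm that, for
each fixed seed $u$, provides sample access to a function $f_u$, where
$f_u\sim M$ for a uniform seed. In a \emph{random-oracle implementation} the
seed is replaced by a random oracle. An ordinary implementation becomes one of
these by reading its seed from fixed positions of the oracle.

\paragraph{Learning.}
An \emph{$(\varepsilon,\delta)$-learner} for $\cB$ w.r.t.\ $\cD$ has sample
access to an arbitrary $f^*\in\cB$. It outputs an implementation of a model
that, with probability at least $1-\delta$, is $\varepsilon$-indistinguishable
from $f^*$ w.r.t.\ $\cD$. Its access to $\cD$ is through an auditor.

\begin{definition}[Auditor]
An \emph{$(\varepsilon,\gamma,\delta')$-auditor} for $\cG$ has sample access to
$f^*$ and oracle access to a predictor $q$, and returns a function
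$\hat g:X\to[-1,1]$. Whenever $|\ip{f^*-q}{g}|\ge\varepsilon$ for some
$g\in\cG$, the output satisfies $\ip{f^*-q}{\hat g}\ge\gamma$ with probability
at least $1-\delta'$.
\end{definition}

The auditor returns $\hat g$ as a circuit that computes its values in binary.
If it returns nothing, we take $\hat g=0$.

\section{Truthful Learning with a Fixed Support Size}

We prove \cite[Theorem~3.4]{HLR} in the following form. The ordinary
implementation in the last sentence is an addition to the original statement.

\begin{theorem}\label{thm:main}
Let $\varepsilon,\gamma,\delta,\delta'\in(0,1/2)$ satisfy
$\gamma\le\varepsilon$ and $\delta'\le2^{-11}\delta\gamma^2$. Let $0\le k\le N$,
and let $\cB$ consist of the functions $f:X\to\{0,1\}$ with exactly $k$ ones.
Suppose that $\cG$ has an $(\varepsilon,\gamma,\delta')$-auditor $\Lambda$ with
running time at most $W_1$, whose outputs have circuit size at most $W_2$.

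Then there is an $(\varepsilon,\delta)$-learner for $\cB$ w.r.t.\ $\cD$ with
running time $\poly(n,\gamma^{-1},\log(\delta^{-1}),W_1)$. Its output is always
a random-oracle implementation, of circuit size $\poly(n,\gamma^{-1},W_2)$, of
a model that is truthful w.r.t.\ $\cB$. The implementation can be taken to be
ordinary, with seed length at most $\max\{n,\,2\log_2(16/\gamma)\}$.
\end{theorem}

Let $\eta$ be the power of two with $\gamma/16<\eta\le\gamma/8$, and set
\[
\mu=k/N,\qquad m=\min\{N,\,4\eta^{-2}\},\qquad K=\max\{N,\,\eta^{-2}\}.
\]
Both $m$ and $K$ are powers of two. View $X$ as an array with $m$ rows, whose
points are the pairs $(i,y)$ with $0\le i<m$ and $y\in\bZ_{N/m}$. A vector of
\emph{shifts} $s\in(\bZ_{N/m})^m$ partitions $X$ into the \emph{blocks}
\[
X_j=\{(i,\,j+s_i):0\le i<m\},\qquad j=0,\ldots,N/m-1.
\]
In words, we rotate each row and take the columns. The point $(i,y)$ lies in
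block $j=y-s_i \bmod N/m$, so its block is easy to list.

\begin{definition}[Balanced predictor]
A predictor $q$ is \emph{balanced} for $s$ if its values are multiples of $1/K$
and $\sum_{x\in X_j}q(x)=m\mu$ for every $j$.
\end{definition}

The theorem follows from two lemmas: balanced predictors can be rounded, and
they can be learned.

\begin{lemma}[Rounding a balanced predictor]\label{lm:round}
Given $s$ and a circuit of size $W$ for a predictor $q$ that is balanced for
$s$, one can construct in time $\poly(n,\gamma^{-1},W)$ a circuit that is an
ordinary implementation, with seed length $\log_2K$, of a model $M$ that is
truthful w.r.t.\ $\cB$ and satisfies $\E_{f\sim M}[f]=q$.
\end{lemma}

\begin{lemma}[Learning a balanced predictor]\label{lm:learn}
Under the hypotheses of Theorem~\ref{thm:main}, there is an algorithm with
sample access to $f^*\in\cB$ and running time
$\poly(n,\gamma^{-1},\log(\delta^{-1}),W_1)$ that always outputs shifts $s$ and
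a circuit of size $\poly(n,\gamma^{-1},W_2)$ for a predictor $q$ balanced for
$s$. With probability at least $1-\delta$,
\begin{equation}\label{eq:accurate}
|\ip{f^*-q}{g}|<\varepsilon\quad\text{for every }g\in\cG.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lm:round} to the output of Lemma~\ref{lm:learn}. Truthfulness
and the bounds on time, size and seed length always hold. The model has mean
$q$, so by~\eqref{eq:advantage} it is $\varepsilon$-indistinguishable from
$f^*$ whenever~\eqref{eq:accurate} holds.
\end{proof}

Step 1 below proves Lemma~\ref{lm:round}. Steps 2 and 3 prove
Lemma~\ref{lm:learn}.

\subsection{Step 1: Exact Rounding}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
Order $X$ by block, and within a block by row. Let $S(x)=\sum_{x'<x}q(x')$. The
seed is a uniform $u\in\{0,1/K,\ldots,(K-1)/K\}$, and we define
\[
f_u(x)=\lfloor S(x)+q(x)+u\rfloor-\lfloor S(x)+u\rfloor .
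\]
Since $0\le q(x)\le1$, this is $0$ or $1$. The sum over $x$ telescopes to
$\lfloor k+u\rfloor-\lfloor u\rfloor=k$, so $f_u\in\cB$ for every seed. For any
multiple $a$ of $1/K$ we have $\E_u\lfloor a+u\rfloor=a$, so
$\E_u[f_u(x)]=q(x)$. Finally, since $q$ is balanced, for $x\in X_j$ we have
\[
S(x)=jm\mu+\sum_{x'\in X_j,\ x'<x}q(x').
\]
Thus $f_u(x)$ can be computed from $m=O(\gamma^{-2})$ values of $q$. The
implementation draws a uniform $x$ and returns $(x,f_u(x))$.
\end{proof}

\subsection{Step 2: A Boosting Update on Random Blocks}

Fix $f^*\in\cB$. Let $\mu_j$ be the mean of $f^*$ on $X_j$, and call $s$
\emph{good} if $\E_j|\mu_j-\mu|\le\eta$, where $j$ is uniform.

\begin{claim}\label{claim:good}
A uniformly random $s$ is good with probability at least $3/4$.
\end{claim}

\begin{proof}
If $m=N$, there is one block and its mean is $\mu$. Otherwise fix $j$. The
block $X_j$ consists of one uniform point from each row, chosen independently.
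So $\mu_j$ is an average of $m$ independent bits, with expectation $\mu$ and
variance at most $1/(4m)=\eta^2/16$. Hence $\E_s|\mu_j-\mu|\le\eta/4$. Average
over $j$ and apply Markov's inequality.
\end{proof}

\paragraph{Balancing.}
Given a predictor $p$ whose values are multiples of $1/K$, we define a
predictor $q$ and a sign function $h:X\to\{-1,1\}$ separately on each block.
\begin{itemize}
\item If the sum of $p$ on the block is at most $m\mu$, set $h=1$ there. Go
through the block in order, raising each value until it equals $1$ or the sum
equals $m\mu$.
\item Otherwise set $h=-1$ there. Go through the block in order, lowering each
value until it equals $0$ or the sum equals $m\mu$.
\end{itemize}
The resulting values form $q$. It is balanced, because $m\mu$ is a multiple of
$1/K$ lying in $[0,m]$. By construction, $(q-p)h=|q-p|$ at every point.

We will audit $q$ but update $p$. Adding $h$ to the update pays for the
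difference between them.

\begin{claim}\label{claim:progress}
Let $s$ be good, and let $(q,h)$ be obtained by balancing $p$. If
$g:X\to[-1,1]$ satisfies $\ip{f^*-q}{g}\ge5\eta$, then
$p'=\numcap(p+\eta(g+h))$ satisfies
\[
\|f^*-p'\|^2\le\|f^*-p\|^2-4\eta^2 .
\]
\end{claim}

\begin{proof}
On each block, $h$ is constant and $q$ has mean $\mu$. Therefore
$\ip{f^*-q}{h}\ge-\E_j|\mu_j-\mu|\ge-\eta$. Also $(q-p)(g+h)\ge0$ at every
point, since $(q-p)h=|q-p|$ and $|g|\le1$. So
\[
\ip{f^*-p}{g+h}=\ip{f^*-q}{g}+\ip{f^*-q}{h}+\ip{q-p}{g+h}\ge4\eta .
\]
Capping a value does not move it away from $f^*(x)\in[0,1]$, and $|g+h|\le2$.
Hence
\[
\|f^*-p'\|^2\le\|f^*-p-\eta(g+h)\|^2\le\|f^*-p\|^2-8\eta^2+4\eta^2.\qedhere
\]
\end{proof}

\subsection{Step 3: Learning a Balanced Predictor}

\paragraph{Learning algorithm.}
Let $\beta=\delta\eta^2/8$. Since $\gamma<16\eta$, we have $\delta'\le\beta$.
The algorithm runs up to $\lceil\log_2(2/\delta)\rceil$ independent
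\emph{trials}. A trial draws uniform shifts $s$, sets $p=0$, and repeats the
following round $\eta^{-2}$ times.
\begin{enumerate}
\item Let $(q,h)$ be obtained by balancing $p$, and run $\Lambda$ with oracle
$q$. Let $g$ be its output, with each value rounded toward zero to a multiple
of $\eta$.
\item Estimate $\ip{f^*-q}{g}$ to within $\eta$, with failure probability at
most $\beta$. By Hoeffding's inequality, $O(\eta^{-2}\log(1/\beta))$ fresh
samples suffice.
\item If the estimate is less than $6\eta$, \emph{halt} the whole algorithm and
output $(s,q)$. Otherwise replace $p$ by $\numcap(p+\eta(g+h))$.
\end{enumerate}
If no trial halts, the algorithm outputs the last pair $(s,q)$ that it audited.
The functions $p$, $q$ and $h$ are stored implicitly, as $s$ together with the
circuits $g$ from the earlier rounds of the current trial.

\begin{proof}[Proof of Lemma~\ref{lm:learn}]
The values of $p$ are always multiples of $\eta^2$, and hence of $1/K$. So
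every $q$ that occurs is balanced.

\emph{Efficiency.} Balancing and updating act on each block separately. To
evaluate $q(x)$, we therefore list the block of $x$ and replay the current
trial on these $m$ points alone. This takes $O(m\eta^{-2})=O(\gamma^{-4})$
evaluations of stored circuits and arithmetic operations on $O(\log K)$-bit
numbers. So $q$ has a circuit of size $\poly(n,\gamma^{-1},W_2)$. Each output
of $\Lambda$ was written in time at most $W_1$, so this circuit can also be
built and evaluated in time $\poly(n,\gamma^{-1},W_1)$. There are
$O(\gamma^{-2}\log(1/\delta))$ rounds in all, and each evaluates $q$ at most
$W_1+O(\eta^{-2}\log(1/\beta))$ times. The time bound follows.

\emph{A trial halts with probability at least $1/2$.} By
Claim~\ref{claim:good} and a union bound, with probability at least
$3/4-\eta^{-2}\beta\ge1/2$ the shifts are good and no estimate in the trial
fails. In that event, every round that does not halt has
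$\ip{f^*-q}{g}\ge5\eta$, and so lowers $\|f^*-p\|^2$ by at least $4\eta^2$ by
Claim~\ref{claim:progress}. This quantity lies in $[0,1]$, so one of the
$\eta^{-2}$ rounds must halt.

\emph{A trial halts with a predictor violating~\eqref{eq:accurate} with
probability at most $\delta/4$.} Condition on the history up to a round whose
$q$ violates~\eqref{eq:accurate}. Except with probability
$\delta'+\beta\le2\beta$, both the auditor and the estimate succeed. Then the
auditor's output has $\ip{f^*-q}{\hat g}\ge\gamma\ge8\eta$. Rounding $\hat g$
and estimating each lose at most $\eta$, so the estimate is at least $6\eta$
and the round does not halt. A union bound over the rounds gives
$2\beta\eta^{-2}=\delta/4$.

The $r$-th trial is thus reached with probability at most $2^{1-r}$, and the
probability that no trial halts is at most $\delta/2$. Altogether, the output
violates~\eqref{eq:accurate} with probability at most
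\[
\sum_{r\ge1}2^{1-r}\cdot\frac{\delta}{4}+\frac{\delta}{2}=\delta.\qedhere
\]
\end{proof}

\end{document}
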